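# Small Blocks, Few Rounds

Claude

*Autonomous unpublished manuscript*

**Parallelizing accelerated coordinate descent to near-optimal depth on smooth strongly convex losses**

## Abstract

A device that cannot afford a full gradient can still compute a block of partial derivatives, but smaller blocks cost more communication rounds. Consider a $\mu$-strongly convex, $L$-smooth loss on $\mathbb R^d$ whose coordinate smoothness constants $L_j$ have mean $\bar L$. To halve the distance to the minimizer, Nesterov's method uses $O(\sqrt{L/\mu})$ rounds of full gradients. Accelerated coordinate descent uses only $O(d\sqrt{\bar L/\mu})$ partial derivatives, but requests them one at a time. Known mini-batch bounds give up one advantage to gain the other.

We give a randomized algorithm that nearly attains both. With exact answers, it uses $O(d\sqrt{\bar L/\mu})$ partial derivatives in expectation and $\sqrt{L/\mu}\cdot\mathrm{polylog}(L/\bar L)$ rounds. A variant uses $\sum_j\sqrt{L_j/\mu}$ partial derivatives and $\sqrt{L/\mu}$ rounds, both up to a factor $(L/\mu)^{o(1)}$. Both tolerate adversarial errors chosen after the block is known, provided their magnitudes have a bound that is independent of the block. This covers coordinate-wise median aggregation with a Byzantine minority, under bounded bias and bounded variance. The limiting error does not depend on the block size.

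## 1 Introduction

Learning on personal devices is limited by the arithmetic a device can perform and by the number of times the server can wait for it. The HGO algorithm [1] addresses the first limit. Workers compute only a random block of $b$ coordinates of their gradients, and the server aggregates each coordinate robustly. Its analysis describes a trade-off between the cost of a round, the convergence rate and the statistical error. In particular, its error bound grows like $d/b$.

How much of this trade-off is necessary? The question arises even without faults. Let $\rho=L/\bar L$, which lies between $1$ and $d$. Standard bounds for parallel coordinate descent give a speedup linear in $b$ only up to $b\approx d/\rho$ [7, 8, 9]. Beyond that size, simultaneous updates interfere. To reach Nesterov's number of rounds, these bounds need blocks of order $d$, which forfeits the factor $\sqrt\rho$ that coordinate descent saves in work.

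We show that, up to logarithms, the server does not have to choose. The table gives the rounds needed to halve the distance, ignoring constants. It assumes equal $L_j$ and $b$ exact partial derivatives per round.

| Method | Rounds |
|---|---|
| Bound stated for HGO [1], under its stronger smoothness assumption | $d\bar L/\mu$ |
| Nesterov's method [2], split into blocks | $\frac db\sqrt{L/\mu}$ |
| Mini-batch accelerated coordinate descent [8, 9] | $\frac db\sqrt{\bar L/\mu}+\sqrt{d/b}\,\sqrt{L/\mu}$ |
| This paper, in expectation | $\frac db\sqrt{\bar L/\mu}+\mathrm{polylog}(\rho)\sqrt{L/\mu}$ |

**Summary of Key Contributions.** All results concern smooth strongly convex losses, accessed only through partial derivatives.

1. With exact answers, linear speedup extends from $b\approx d/\rho$ to $b\approx d/\sqrt\rho$, up to logarithms (Theorem 1). At that block size the number of rounds is nearly that of full-gradient acceleration.
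2. For unequal $L_j$, we match the best known sequential work and Nesterov's number of rounds simultaneously, up to subpolynomial factors (Theorem 1).
3. Under adversarial errors of size $\sigma$, in the sense of Assumption 3, the limiting squared distance is $O(\sigma^2/\mu^2)$ for every block size (Theorem 2). Corollary 1 applies this to the setting of [1] with uniformly bounded variance.

The main observation is that sampling coordinates creates noise that is large in Euclidean norm but barely changes the loss. We let this noise remain in the iterates and control only the quality of the gradients found there. A recursion then measures gradients on small blocks often, and on large blocks rarely.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the guarantees, Section 5 reviews earlier work, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Preliminaries

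### 2.1 Model setting

A trusted server minimizes a differentiable loss $\mathcal L:\mathbb R^d\to\mathbb R$. A *query* names one or two points and then a random block $\mathcal B\subseteq[d]$. For each named point $w$, the server receives
$$\partial_j\mathcal L(w)+e_j,\qquad j\in\mathcal B .$$
Each query takes one *round*. The *work* is the total number of partial derivatives received. If a round can carry only $b$ of them, we split queries. An algorithm with $R$ rounds and work $W$ then takes at most $R+W/b$ rounds.

We write $|x|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Logarithms are in base 2. The letters $C,c$ denote absolute constants that may change between occurrences.

### 2.2 Assumptions

**Assumption 1 (Smoothness).** The gradient of $\mathcal L$ is $L$-Lipschitz. Each $\partial_j\mathcal L$ is $L_j$-Lipschitz along the $j$-th coordinate axis.

**Assumption 2 (Strong convexity).** The loss is $\mu$-strongly convex, with minimizer $w^*$.

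The server knows these constants. We may take $\mu\le L_j\le L\le\sum_jL_j$. Set
$$\bar L=\tfrac1d\textstyle\sum_jL_j,\qquad\kappa=L/\mu,\qquad\rho=L/\bar L .$$

**Assumption 3 (Errors).** For each point of a query there is a random vector $\omega\in\mathbb R_+^d$ with $|e_j|\le\omega_j$ for $j\in\mathcal B$. Given the past, these vectors are jointly independent of $\mathcal B$ and satisfy $\mathbb E|\omega|^2\le\sigma^2$.

The errors themselves may depend on the block and on the whole past, though not on the server's future random choices. The server never observes $\omega$.

### 2.3 Robust aggregation

Fix a quorum of $q$ workers, of which at most $f$ are Byzantine. Let $\mathcal C$ be the set of correct ones. We use a pointwise form of the robustness condition of [1]. A rule $\mathrm{AR}:\mathbb R^q\to\mathbb R$ is *$\Delta$-robust* if, for all $z\in\mathbb R^q$ and $t\in\mathbb R$,
$$(\mathrm{AR}(z)-t)^2\le\frac{\Delta}{|\mathcal C|}\sum_{i\in\mathcal C}(z_i-t)^2. \tag{1}$$
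For $q>2f$, the median satisfies (1) with $\Delta=2q/(q-2f)$. Indeed, at least $q/2-f$ correct values are as far from $t$ as the median is.

## 3 Our Algorithm

For convex functions $\varphi$ and $F$, define the Moreau envelope and the Fenchel gap by
$$\varphi_\gamma(y)=\min_x\Big\{\varphi(x)+\frac{|x-y|^2}{2\gamma}\Big\},\qquad \mathrm{Gap}_F(g,y)=F(y)+F^*(g)-\langle g,y\rangle .$$
A small gap means that $g$ is an approximate subgradient of $F$ at $y$.

A *tilted loss* is either $\mathcal L$ or $\mathcal L-\langle\nabla\mathcal L(x^\circ),\cdot\rangle$ for a known point $x^\circ$. One query gives a block of its partial derivatives, with $2\sigma$ in place of $\sigma$. If $\varphi$ is a tilted loss, then so is $\varphi-\langle\nabla\varphi(x^\circ),\cdot\rangle$.

The proof fixes two absolute constants: a small $\eta>0$ and an integer $m\ge2$.

**Definition 1.** A *$(\gamma,a)$-solver* takes a tilted loss $\varphi$ and a point $y$. It returns a point $x$ such that $g=\nabla\varphi(x)$ satisfies, conditionally on the past,
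$$\mathbb E\,\mathrm{Gap}_{\varphi_\gamma}(g,y)\le\gamma\big(\eta\,\mathbb E|g|^2+a^2\sigma^2\big).$$

A solver does not compute $g$. It finds a point where $g$ can be measured, and its caller decides how many coordinates to measure.

We build solvers from two linear routines, which request a vector at each point $y_t$.

**Halve$(\Lambda,\alpha)$**, started at $x_0=z_0$. For $t=1,\dots,N=\lceil16\sqrt{\Lambda/\alpha}\rceil$, set
$$y_t=\frac{(t-1)x_{t-1}+2z_{t-1}}{t+1},\qquad x_t=y_t-\frac{\tilde h_t}{\Lambda},\qquad z_t=z_{t-1}-\frac{t\,\tilde h_t}{16\Lambda},$$
where $\tilde h_t$ is the vector supplied at $y_t$. Return $x_N$.

**Settle$(y,\gamma,k)$**, for real $k\ge2$. Let $\Gamma_s=2^{-s}(k-1)\gamma$, and let $S$ be the last index with $\Gamma_S\ge\gamma$. Put $c_0=x^{-1}=y$. For $s=0,\dots,S$:

1. Starting at $x^{s-1}$, run Halve$(2/\gamma,1/\Gamma_s)$ $m$ times in succession, and call the result $x^s$. Use $\tilde h_t=\tilde g_t+(y_t-c_s)/\Gamma_s$, where $\tilde g_t$ is the vector supplied at $y_t$.
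2. Set $c_{s+1}=(c_s+x^s)/2$.

Finally, make one more request at $x^S$.

Number the requests of Settle consecutively as $y_1,\dots,y_N$. Then $N\le Cm\sqrt k$, and
$$y_t=y-\gamma\sum_{i<t}\chi_{ti}\,\tilde g_i \tag{2}$$
for deterministic coefficients $\chi_{ti}$ that depend only on $k$ and $m$. Define
$$H=1+\max_t\sum_i|\chi_{ti}|,\qquad\theta=\frac{\eta^2}{k^4},\qquad\nu=\frac{\theta^2}{\gamma H^2},\qquad p_j=\min\{1,L_j/\nu\}. \tag{3}$$
To *sample* $\nabla\varphi(x)$, put each $j$ in the block independently with probability $p_j$. Divide the answers by $p_j$, and set the other coordinates to zero.

---

**Algorithm 1.** The parameters are scales $\gamma_1>\dots>\gamma_{J+1}$ with $\gamma_1\le1/\mu$, $\gamma_{J+1}\le2\eta/L$ and $k_\ell:=\gamma_\ell/\gamma_{\ell+1}\ge2$.

**Main loop.** Starting from $w_0$, run Halve$(1/\gamma_1,\mu/2)$ a total of $\lceil\log(1/\varepsilon)\rceil$ times in succession. Answer a request at $y$ by querying all $d$ coordinates at the point Solve$_1(\mathcal L,y)$.

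**Solve$_\ell(\varphi,y)$.** If $\ell=J+1$, return $y$. Otherwise compute $x^\circ=$ Pass$_\ell(\varphi,y,\text{none})$ and return Pass$_\ell(\varphi,y,x^\circ)$.

**Pass$_\ell(\varphi,y,x^\circ)$.** Use (3) with $\gamma=\gamma_{\ell+1}$ and $k=k_\ell$.

1. Write $g^\circ=\nabla\varphi(x^\circ)$, and let $\hat g^\circ$ be a sample of it. If $x^\circ$ is "none", both are zero.
2. Run Settle$(y,\gamma,k)$. At its request $\hat y_t$, compute
$$x_t=\text{Solve}_{\ell+1}\big(\varphi-\langle g^\circ,\cdot\rangle,\ \hat y_t-\gamma\hat g^\circ\big),$$
and supply a fresh sample $\hat g_t$ of $g_t=\nabla\varphi(x_t)$.
3. Return the last point $x_N$ computed in step 2.

---

The tilt in step 2 is stored as the point $x^\circ$, so $g^\circ$ is never needed in full.

## 4 Theoretical Guarantees

### 4.1 Convergence analysis

Let $F=\varphi_\gamma$ for a tilted loss $\varphi$, and fix a point $u$. We measure the size of a perturbation $\xi$ by
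$$\Psi(\xi)=F(u+\xi)+F(u-\xi)-2F(u).$$
The first lemma splits the error of a sample into a part that is small in norm and a part that is small under $\Psi$.

**Lemma 1.** Suppose Assumptions 1–3 hold. Let $\hat g$ be a sample of $g=\nabla\varphi(x)$ with $p_j=\min\{1,L_j/\nu\}$. For every $T>0$, we can write $\hat g=g+\bar e+\zeta$ so that, conditionally on the past,
$$\|\bar e\|\le2\sigma,\qquad\mathbb E\,\Psi(T\zeta)\le T^2\nu\,(2|g|^2+16\sigma^2).$$

The second lemma removes a perturbation from the point at which a gap is measured. It is deterministic, so $g$ and $y$ may depend on the perturbation in any way.

**Lemma 2.** For all $g\in\operatorname{dom}F^*$, all $y,\xi\in\mathbb R^d$ and all $0<\theta\le1/4$,
$$\mathrm{Gap}_F(g,y)\le2\,\mathrm{Gap}_F(g,y+\xi)+\frac{3\theta}{\gamma}|y-u|^2+2\theta\,\Psi(\xi/\theta).$$

Together they let us multiply the scale of a solver by $k$ with $O(\sqrt k)$ calls, while keeping the same $\eta$.

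**Proposition 1.** Suppose Assumptions 1–3 hold. For suitable absolute constants $\eta$ and $m$:

- Solve$_{J+1}$ is a $(\gamma_{J+1},0)$-solver.
- If Solve$_{\ell+1}$ is a $(\gamma_{\ell+1},a)$-solver, then Solve$_\ell$ is a $(\gamma_\ell,\,C(a+\log k_\ell))$-solver.
- Solve$_\ell$ makes at most $C\sqrt{k_\ell}$ recursive calls and at most $C\sqrt{k_\ell}$ queries of its own. In these queries, $p_j\le\min\{1,Ck_\ell^{13}\gamma_\ell L_j\}$.

**Theorem 1 (Exact answers).** Suppose Assumptions 1 and 2 hold and there are no errors. Let $0<\varepsilon\le1/2$. With suitable scales, Algorithm 1 returns $w$ with
$$\mathbb E|w-w^*|^2\le\varepsilon\,|w_0-w^*|^2 .$$
The scales can be chosen to give either of the following costs.

**(a)** At most $C\log^c(2\rho)\sqrt\kappa\,\log\frac1\varepsilon$ rounds, and expected work at most $Cd\sqrt{\bar L/\mu}\,\log\frac1\varepsilon$.

**(b)** At most $2^{C\sqrt{\log2\kappa}}\sqrt\kappa\,\log\frac1\varepsilon$ rounds, and expected work at most $2^{C\sqrt{\log2\kappa}}\sum_j\sqrt{L_j/\mu}\,\log\frac1\varepsilon$.

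*Proof (sketch).* Up to powers of $k_\ell$ and a constant per level, scale $\gamma$ is visited $(\mu\gamma)^{-1/2}$ times, with blocks of size $\sum_j\min\{1,\gamma L_j\}$. Below $\gamma=1/\bar L$, its work therefore decays like $\sqrt\gamma$. This decay pays for ratios $k_\ell$ that grow doubly exponentially. Hence $O(\log\log\rho)$ levels suffice, and the constants multiply to a polylogarithm. Part (b) uses equal ratios. ∎

**Theorem 2 (Adversarial errors).** Suppose Assumptions 1–3 hold, and let $0<\varepsilon\le1/2$. With suitable scales, Algorithm 1 returns $w$ with
$$\mathbb E|w-w^*|^2\le\varepsilon\,|w_0-w^*|^2+C\sigma^2/\mu^2 .$$
Either pair of cost bounds in Theorem 1 can be achieved, with the work in (a) multiplied by $\log^c(2\rho)$.

We now return to the distributed setting of [1]. Worker $i$ computes single-example partial derivatives at rate $\lambda_i$, and draws mini-batches of size $s_i$ independently of the block. For a correct worker, coordinate $j$ of a single-example gradient has bias at most $\delta_{i,j}$ and variance at most $M$. A round lasts $\tau$ time units.

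**Corollary 1.** Suppose Assumptions 1 and 2 hold, and the quorum's answers are aggregated by a rule satisfying (1). Let
$$b=\min_i\lfloor\tau\lambda_i/s_i\rfloor\ge1,\qquad A=\frac1{|\mathcal C|}\sum_{i\in\mathcal C}\sum_{j=1}^d\Big(\frac M{s_i}+\delta_{i,j}^2\Big).$$
Then the server obtains $\mathbb E|w-w^*|^2\le\varepsilon|w_0-w^*|^2+C\Delta A/\mu^2$ in an expected number of rounds at most
$$C\log^c(2\rho)\Big(\sqrt{L/\mu}+\frac db\sqrt{\bar L/\mu}\Big)\log\frac1\varepsilon .$$

*Proof.* Let $G_i(w)$ be the full mini-batch gradient of worker $i$, including the coordinates it does not compute. By (1), Assumption 3 holds with
$$\omega_j^2=\frac\Delta{|\mathcal C|}\sum_{i\in\mathcal C}\big(G_i(w)_j-\partial_j\mathcal L(w)\big)^2,\qquad\sigma^2=\Delta A .$$
Apply Theorem 2, and split each query into pieces of size $b$ that share the same mini-batches. ∎

### 4.2 Discussing the trade-offs

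**Rounds vs work.** In high dimension, the round bound in Theorem 1(a) is optimal in $\kappa$ up to its polylogarithmic factor, even when every $L_j\le2\mu$. To see this, take any $\mu$-strongly convex, $L$-smooth function $h$. Let the rows of $U$ be normalized indicators of disjoint groups of $\lceil\kappa\rceil$ coordinates. Then
$$\mathcal L(w)=h(Uw)+\tfrac\mu2|w-U^\top Uw|^2$$
has the same $\mu$ and $L$, and has $L_j\le2\mu$. Two gradients of $h$ answer any query. The $\Omega(\sqrt\kappa)$ lower bound for gradient methods [2, 10] therefore applies to rounds.

The quantity $\sum_j\sqrt{L_j/\mu}$ is the best known sequential work [5, 6], and it is optimal within a class of randomized coordinate methods [11]. We do not prove a work lower bound for unrestricted algorithms.

**Block size vs statistical error.** The bound of [1] gives a limiting squared distance of order $(d/b)\Delta A/\mu^2$. Corollary 1 has no factor $d/b$. For fixed mini-batches, slow hardware thus costs time but no accuracy.

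The term $\sigma^2/\mu^2$ is necessary under Assumption 3. For a fixed $\omega$ with $|\omega|=\sigma$, both losses $\frac\mu2|w|^2\pm\langle\omega,w\rangle$ admit the answer $\mu w$. Their minimizers are $2\sigma/\mu$ apart.

**Hardware vs convergence rate.** The smoothness assumption of [1] makes $\partial_j\mathcal L$ an $L_j$-Lipschitz function in every direction. It implies Assumption 1 with $L\le(\sum_jL_j^2)^{1/2}$. For equal constants, Corollary 1 then gives $\tilde O\big((d/b+d^{1/4})\sqrt{\bar L/\mu}\big)$ rounds. Devices that compute $d^{3/4}$ coordinates per round receive the same bound as devices that compute all $d$.

## 5 Related Work

Accelerated coordinate descent was introduced by Nesterov [3] and sharpened in [4, 5, 6]. The threshold $d/\rho$ for parallel updates appears in the analysis of Shotgun [7]. The closest results to Theorem 1 are the accelerated mini-batch bounds of Fercoq and Richtárik [8] and of Hanzely and Richtárik [9]. For equal $L_j$ and up to logarithms, we save a factor $\rho^{1/4}$ in rounds at $b=d/\sqrt\rho$. At Nesterov's number of rounds, we save a factor $\sqrt\rho$ in work.

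Simultaneous guarantees on work and rounds are known in other models. Accelerated variance reduction provides them for finite sums [12, 13], using full gradients of the summands. Related mini-batch results hold for quadratics [14, 15], and multilevel sketching has been used for linear systems [16]. To our knowledge, Theorem 1 is the first such guarantee for general smooth strongly convex functions given by partial derivatives.

Accelerated Byzantine-robust methods with full gradients are studied in [17, 18]. Like [18], we treat aggregation as an inexact oracle. The additional difficulty here is that errors can be adapted to the sampled block, which Lemma 1 handles. We do not cover errors proportional to the gradient, which [1] allows through its variance assumption. Relative errors of fixed size are known to obstruct Nesterov's rate [19].

Several ingredients are borrowed:

- The outer structure is accelerated inexact proximal iteration [20, 21].
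- Settle uses recursive regularization [22, 23]. Using small-gradient methods to avoid logarithms in inner loops follows [24].
- Lemma 3 is a variant of standard analyses of inexact acceleration [25, 26].
- Tilting at a reference point is the device of SVRG [27].
- Lemmas 1 and 2 use the duality argument for Rademacher complexity from [28] and the contraction principle [29].

## 6 Conclusion

For smooth strongly convex losses, the low work of accelerated coordinate descent is nearly compatible with the round complexity of accelerated gradient descent. This remains true under the adversarial errors of Assumption 3, with an optimal limiting distance.

These are oracle bounds. They do not count the server's vector operations, the constants are large, and we report no experiments. Three questions remain. Can a single-loop method remove the logarithms? Can the subpolynomial factor in Theorem 1(b) be made polylogarithmic? What is possible when the variance grows with the gradient?

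## A Preliminaries

**Gaps.** The number $\mathrm{Gap}_F(g,y)$ is the least $D$ such that $F(u)\ge F(y)+\langle g,u-y\rangle-D$ for all $u$. Directly from the definition,
$$\mathrm{Gap}_F(g,u)=\mathrm{Gap}_F(g,y)+F(u)-F(y)-\langle g,u-y\rangle. \tag{4}$$
If $F$ is convex and $\Lambda$-smooth, then
$$|g-\nabla F(y)|^2\le2\Lambda\,\mathrm{Gap}_F(g,y),\qquad \mathrm{Gap}_F(g,u)\le2\,\mathrm{Gap}_F(g,y)+\Lambda|u-y|^2. \tag{5}$$
The first inequality is the strong convexity of $F^*$. The second follows from (4), smoothness, the first inequality and Young's inequality.

**Envelopes.** The function $F=\varphi_\gamma$ is convex and $1/\gamma$-smooth. It satisfies $F^*=\varphi^*+\frac\gamma2|\cdot|^2$ and $(\varphi_\gamma)_{\gamma'}=\varphi_{\gamma+\gamma'}$. Let $p$ attain the minimum defining $F(y)$. Then $v:=\nabla F(y)=\nabla\varphi(p)=(y-p)/\gamma$, and substitution gives
$$\mathrm{Gap}_{\varphi_\gamma}(g,y)=\mathrm{Gap}_\varphi(g,p)+\tfrac\gamma2|g-v|^2. \tag{6}$$
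For $\varphi^\circ=\varphi-\langle g^\circ,\cdot\rangle$, the proximal point of $\varphi^\circ$ at $y$ equals that of $\varphi$ at $y+\gamma g^\circ$. So (6) yields
$$\mathrm{Gap}_{\varphi^\circ_\gamma}(g-g^\circ,y)=\mathrm{Gap}_{\varphi_\gamma}(g,y+\gamma g^\circ). \tag{7}$$
Now let $\varphi$ be a tilted loss and $\mathbf e_j$ the $j$-th basis vector. Using $p+t\mathbf e_j$ as a candidate in the minimum gives
$$F(y+t\mathbf e_j)\le F(y)+t\,\partial_jF(y)+L_jt^2/2. \tag{8}$$

**Integrability.** The algorithm performs a fixed number of linear operations on answers to queries, and $\nabla\mathcal L$ is Lipschitz. By induction, all its vectors are square integrable. Its gaps are integrable because $\varphi^*(\nabla\varphi(x))=\langle\nabla\varphi(x),x\rangle-\varphi(x)$. We assume the same integrability in Lemmas 3 and 4.

## B Proof of theoretical results

Until $\eta$ and $m$ are fixed in Section B.4, constants do not depend on them.

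### B.1 Proof of Lemma 1

The function $\Psi$ is convex, even and nonnegative, with $\Psi(0)=0$. Let $\xi$ have independent centered coordinates. Adding them one at a time and using (8), we get
$$\mathbb E\Psi(\xi)\le\sum_jL_j\,\mathbb E\xi_j^2. \tag{9}$$

Condition on the past and on the error bound $\omega$ for the tilted loss, which has $\|\omega\|\le2\sigma$. The variables $I_j=\mathbf 1_{j\in\mathcal B}/p_j$ remain independent. They have mean one and satisfy $L_j\operatorname{Var}I_j\le\nu$.

Write $\hat g-g=\zeta'+e'$, where $\zeta'_j=(I_j-1)g_j$ and $e'_j=I_je_j$. By (9),
$$\mathbb E\Psi(2T\zeta')\le4T^2\nu|g|^2 .$$

Let $\bar e$ be the least-norm minimizer of $\Psi(2T(e'-\bar e))$ over the box $|\bar e_j|\le\omega_j$. Then $\|\bar e\|\le2\sigma$. Put $X_j=2T(I_j-1)\omega_j$. The box is compact, so the minimax theorem gives
$$\Psi(2T(e'-\bar e))=\sup_h\Big\{2T\langle h,e'\rangle-2T\sum_j\omega_j|h_j|-\Psi^*(h)\Big\}\le\sup_h\Big\{\sum_jX_j|h_j|-\Psi^*(h)\Big\}.$$
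The right side no longer depends on the adversary's choice of $e$.

Let $X'$ be an independent copy of $X$. By Jensen's inequality, replacing $X$ by $X-X'$ can only increase the expected supremum. The coordinates of $X-X'$ are independent and symmetric. For any function $K$ and any $t\ge0$,
$$\sup_h\{K(h)+t|h_j|\}+\sup_h\{K(h)-t|h_j|\}\le\sup_h\{K(h)+th_j\}+\sup_h\{K(h)-th_j\},$$
because $|h_j|-|h'_j|\le|h_j-h'_j|$. Averaging over one sign at a time, we may therefore replace every $|h_j|$ by $h_j$. With (9), this gives
$$\mathbb E\Psi(2T(e'-\bar e))\le\mathbb E\Psi(X-X')\le8T^2\nu|\omega|^2 .$$

Set $\zeta=\zeta'+e'-\bar e$. By convexity, $\mathbb E\Psi(T\zeta)\le T^2\nu(2|g|^2+4|\omega|^2)$. Averaging over $\omega$ completes the proof. ∎

### B.2 Proof of Lemma 2

Let $g'=\nabla F(y)$. Since $\mathrm{Gap}_F(g',y)=0$ and gaps are nonnegative,
$$\mathrm{Gap}_F(g,y)=F^*(g)-F^*(g')-\langle g-g',y\rangle\le\mathrm{Gap}_F(g,y+\xi)+\langle g-g',\xi\rangle .$$
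Add the inequalities $\mathrm{Gap}_F(g,u+\xi/\theta)\ge0$ and $\mathrm{Gap}_F(g',u-\xi/\theta)\ge0$. This gives
$$\langle g-g',\xi\rangle\le\theta\big[\Psi(\xi/\theta)+\mathrm{Gap}_F(g,u)+\mathrm{Gap}_F(g',u)\big].$$
By (4) and smoothness, $\mathrm{Gap}_F(g',u)\le|y-u|^2/(2\gamma)$. By (5), $\mathrm{Gap}_F(g,u)\le2\,\mathrm{Gap}_F(g,y)+|y-u|^2/\gamma$. Substitute these bounds and use $1-2\theta\ge1/2$. ∎

### B.3 The two linear routines

**Lemma 3.** Let $0<\alpha\le\Lambda$ be fixed. Let $G$ be a possibly random convex, $\Lambda$-smooth function with minimizer $u$, and suppose $G(x)-G(u)\ge\frac\alpha2|x-u|^2$ for all $x$. Run Halve$(\Lambda,\alpha)$ with $\tilde h_t=h_t+e_t$, where for all $t$
$$\|e_t\|\le\sigma,\qquad\Lambda\,\mathbb E\,\mathrm{Gap}_G(h_t,y_t)\le\tfrac1{16}\|\nabla G(y_t)\|^2+\beta^2 .$$
Put $R=\|x_0-u\|$. Then
$$\|x_N-u\|\le\frac R2+\frac C\alpha\big(\sigma+(\alpha/\Lambda)^{1/4}\beta\big),\qquad\max_t\|\nabla G(y_t)\|\le C\Lambda\Big(R+\frac{\sigma+\beta}\alpha\Big).$$

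*Proof.* Write $n_t=\nabla G(y_t)$ and $D_t=\mathrm{Gap}_G(h_t,y_t)$. Let $a_t=t/(16\Lambda)$ and $A_t=t(t+1)/(32\Lambda)$.

By (5), $|\tilde h_t-n_t|^2\le4\Lambda D_t+2|e_t|^2$. Smoothness therefore gives
$$G(x_t)\le G(y_t)-\frac{|n_t|^2}{2\Lambda}+2D_t+\frac{|e_t|^2}\Lambda .$$
We have $A_ty_t=A_{t-1}x_{t-1}+a_tz_{t-1}$. The approximate subgradient inequality at $x_{t-1}$ and at $u$ thus gives
$$A_tG(y_t)\le A_{t-1}G(x_{t-1})+a_tG(u)+a_t\langle h_t,z_{t-1}-u\rangle+A_tD_t .$$
The update of $z_t$ gives
$$a_t\langle\tilde h_t,z_{t-1}-u\rangle=\tfrac12|z_{t-1}-u|^2-\tfrac12|z_t-u|^2+\tfrac12a_t^2|\tilde h_t|^2 .$$
The last term is at most $\frac{A_t}{16\Lambda}(2|n_t|^2+8\Lambda D_t+4|e_t|^2)$.

Let $V_t=A_t(G(x_t)-G(u))+\frac12|z_t-u|^2$. Combining the three displays,
$$V_t-V_{t-1}\le A_t\Big(-\frac{3|n_t|^2}{8\Lambda}+\frac72D_t+\frac{5|e_t|^2}{4\Lambda}\Big)+a_t|e_t||z_{t-1}-u| .$$
Taking expectations and using the hypotheses,
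$$\mathbb EV_t+\frac{A_t\|n_t\|^2}{8\Lambda}\le\mathbb EV_{t-1}+\frac{4A_t(\beta^2+\sigma^2)}\Lambda+a_t\sigma\sqrt{2\,\mathbb EV_{t-1}} .$$
Let $W$ be the largest of $\mathbb EV_0=R^2/2$ and these left sides. Summing over $t$,
$$W\le R^2/2+4NA_N(\beta^2+\sigma^2)/\Lambda+A_N\sigma\sqrt{2W}.$$
Now $N\le17\sqrt{\Lambda/\alpha}$ and $8/\alpha\le A_N\le10/\alpha$. Young's inequality yields
$$W\le R^2+C\big(\sigma^2+\sqrt{\alpha/\Lambda}\,\beta^2\big)/\alpha^2 .$$
Both claims follow, since $\|x_N-u\|^2\le2W/(\alpha A_N)\le W/4$ and $\|n_t\|^2\le128\Lambda^2W$. ∎

**Lemma 4.** There is an absolute constant $\eta_0>0$ with the following property. Let $F$ be convex and $1/\gamma$-smooth, and let $\Gamma=k\gamma$. Let $u$ minimize $F+|\cdot-y|^2/(2\Gamma_0)$, where $\Gamma_0=\Gamma-\gamma$, and put $v=\nabla F(u)$.

Run Settle$(y,\gamma,k)$ with $\tilde g_t=g_t+e_t$, and write $D_t=\mathrm{Gap}_F(g_t,y_t)$. Suppose that, for all $t$,
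$$\|e_t\|\le\sigma,\qquad\mathbb ED_t\le\gamma\big(\eta_0\|g_t-v\|^2+\beta^2\big). \tag{10}$$
Then
$$\mathbb E\,\mathrm{Gap}_{F_{\Gamma_0}}(g_N,y)\le C\Gamma\big(4^{-m}|v|^2+\beta^2+\sigma^2\log^2k\big), \tag{11}$$
$$\max_t\big(\|y_t-u\|/\gamma+\|g_t\|\big)\le Ck^2\big(|v|+\beta+\sigma\log k\big). \tag{12}$$
Moreover, $H\le Ck^3$.

*Proof.* Let $G_s=F+|\cdot-c_s|^2/(2\Gamma_s)$. It is $2/\gamma$-smooth and $1/\Gamma_s$-strongly convex. Denote its minimizer by $u_s$, and put
$$v_s=\nabla F(u_s)=\frac{c_s-u_s}{\Gamma_s},\qquad r_s=\frac{\|x^s-u_s\|}{\Gamma_s},\qquad P=\sum_{s=0}^Sr_s .$$
Thus $u_0=u$ and $v_0=v$.

*Drift of the minimizers.* Up to a constant, $G_{s+1}=G_s+|\cdot-x^s|^2/(2\Gamma_s)$. So $u_{s+1}$ is a proximal point of $G_s$ at $x^s$. By firm nonexpansiveness, both $|u_{s+1}-x^s|$ and $|u_{s+1}-u_s|$ are at most $|x^s-u_s|$. Also,
$$v_{s+1}-v_s=(x^s+u_s-2u_{s+1})/\Gamma_s .$$
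Summing over the stages gives
$$\|v_s-v\|\le2P,\qquad\|u_s-u\|\le\Gamma P. \tag{13}$$
Since $y_N=x^S$ and $\Gamma_S<2\gamma$, the same sums give
$$\|\nabla F(y_N)-v\|\le2P,\qquad\|y_N-u\|\le\Gamma P. \tag{14}$$

*One stage.* For a request in stage $s$, write
$$n_t=\nabla G_s(y_t)=(\nabla F(y_t)-v_s)+(y_t-u_s)/\Gamma_s .$$
The two summands have nonnegative inner product, so each has norm at most $|n_t|$. By (5) and (13),
$$\|g_t-v\|^2\le3\big(2\,\mathbb ED_t/\gamma+\|n_t\|^2+4P^2\big). \tag{15}$$
Take $\eta_0\le1/192$. Inserting (15) into (10) gives
$$\tfrac2\gamma\,\mathbb ED_t\le\tfrac1{16}\|n_t\|^2+\beta'^2,\qquad\text{where }\beta'=2\beta+7\sqrt{\eta_0}\,P. \tag{16}$$
The vector $h_t=g_t+(y_t-c_s)/\Gamma_s$ satisfies $\mathrm{Gap}_{G_s}(h_t,y_t)\le D_t$. Hence Lemma 3 applies to each of the $m$ runs, with $\beta'$ in place of $\beta$.

*Summing the stages.* The initial distance $\|x^{s-1}-u_s\|$ equals $\Gamma_0|v|$ for $s=0$. For $s\ge1$ it is at most $2\Gamma_sr_{s-1}$. With the convention $r_{-1}=|v|/2$, we get
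$$r_s\le2^{1-m}r_{s-1}+C\big(\sigma+(\gamma/\Gamma_s)^{1/4}\beta'\big).$$
Recall that $m\ge2$, $S+1\le2\log k$ and $\sum_s(\gamma/\Gamma_s)^{1/4}\le C$. Summing over $s$ gives $P\le C(2^{-m}|v|+\sigma\log k+\beta')$. For a small enough absolute $\eta_0$, the multiple of $P$ inside $\beta'$ can be absorbed. Therefore
$$P\le C\big(2^{-m}|v|+\sigma\log k+\beta\big). \tag{17}$$

*Proof of (11).* By (5), (10) and (14),
$$\mathbb ED_N\le C\gamma(P+\beta)^2,\qquad\|g_N-v\|\le C(P+\beta).$$
Convexity gives $F(u)-F(y_N)\le\langle v,u-y_N\rangle$. Using (6) and then (4),
$$\mathrm{Gap}_{F_{\Gamma_0}}(g_N,y)\le D_N+\langle v-g_N,u-y_N\rangle+\tfrac{\Gamma_0}2|g_N-v|^2 .$$
By (14), the expectation is at most $C\Gamma(P+\beta)^2$. Now apply (17).

*Proof of (12).* Let $Z=|v|+\beta+\sigma\log k$, so that $P,\beta'\le CZ$. Every run in stage $s$ starts with $R\le C\Gamma_sZ$. Lemma 3 then gives $\|n_t\|\le CkZ$, and hence $\|y_t-u_s\|\le\Gamma_s\|n_t\|\le C\gamma k^2Z$. Together with (13), (15) and (16), this proves (12) for $t<N$. The case $t=N$ was bounded above.

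*The bound on $H$.* Apply (12) in dimension one with $F\equiv0$, $y=0$, $g_i=0$ and $e_i=-\operatorname{sign}\chi_{ti}$. Here $u=v=\beta=0$ and $\sigma=1$. By (2), $\sum_i|\chi_{ti}|\le Ck^2\log k$. ∎

### B.4 Proof of Proposition 1

**Base case.** Let $\gamma\le2\eta/L$ and $g=\nabla\varphi(y)$. Use $y-\gamma g$ as a candidate in the definition of $\varphi_\gamma(y)$. Then
$$\mathrm{Gap}_{\varphi_\gamma}(g,y)=\varphi_\gamma(y)-\varphi(y)+\tfrac\gamma2|g|^2\le\tfrac12L\gamma^2|g|^2\le\eta\gamma|g|^2 .$$

**One pass.** Write $\gamma=\gamma_{\ell+1}$, $k=k_\ell$, $\Gamma=k\gamma$ and $F=\varphi_\gamma$. Take $u$ and $v$ as in Lemma 4. Then $F_{\Gamma_0}=\varphi_\Gamma$ and $v=\nabla\varphi_\Gamma(y)$.

Condition on the history at the start of the pass. This fixes $F$, $u$, $v$, $g^\circ$ and $\Psi$. Apply Lemma 1 to every sample with $T=\gamma H/\theta$, so that $T^2\nu=\gamma$. We obtain
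$$\hat g_i=g_i+\bar e_i+\zeta_i,\qquad\hat g^\circ=g^\circ+\bar e^\circ+\zeta^\circ,$$
where $\bar e^\circ=\zeta^\circ=0$ in the first pass. For the analysis only, define
$$y_t=y-\gamma\sum_{i<t}\chi_{ti}(g_i+\bar e_i),\qquad\xi_t=-\gamma\Big(\zeta^\circ+\sum_{i<t}\chi_{ti}\zeta_i\Big).$$
By (2), the points $y_t$ form a run of Settle whose errors satisfy $\|\bar e_i\|\le2\sigma$. We verify (10) for this run.

The actual requests satisfy $\hat y_t-\gamma\hat g^\circ+\gamma g^\circ=y_t+\xi_t-\gamma\bar e^\circ$. So the guarantee of the inner solver and (7) give
$$\mathbb E\,\mathrm{Gap}_F(g_t,\,y_t+\xi_t-\gamma\bar e^\circ)\le\gamma\big(\eta\|g_t-g^\circ\|^2+a^2\sigma^2\big).$$
Remove $\gamma\bar e^\circ$ by (5), and then remove $\xi_t$ by Lemma 2. For $D_t=\mathrm{Gap}_F(g_t,y_t)$, this yields
$$\mathbb ED_t\le4\gamma\eta\|g_t-g^\circ\|^2+(4a^2+8)\gamma\sigma^2+\frac{3\theta}\gamma\|y_t-u\|^2+2\theta\,\mathbb E\Psi(\xi_t/\theta).$$

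Let $X=\max_t(\|y_t-u\|/\gamma+\|g_t\|)$, which is finite. The vector $\xi_t/\theta$ is a convex combination, with deterministic weights, of $0$, $-T\zeta^\circ$ and the vectors $\pm T\zeta_i$. Convexity and Lemma 1 give
$$\mathbb E\Psi(\xi_t/\theta)\le C\gamma\big(X^2+|g^\circ|^2+\sigma^2\big).$$
If $8\eta\le\eta_0$, then (10) holds with $2\sigma$ in place of $\sigma$ and with
$$\beta^2=8\eta|g^\circ-v|^2+C(a^2+1)\sigma^2+C\theta\big(X^2+|g^\circ|^2\big).$$

Since $\theta=\eta^2/k^4$, inequality (12) gives
$$\theta X^2\le C\eta^2\big(|v|^2+\beta^2+\sigma^2\log^2k\big).$$
For small $\eta$, the resulting multiple of $\beta^2$ can be absorbed. With $a'=a+\log k$, we obtain
$$\beta^2\le C\big(\eta|g^\circ-v|^2+\eta^2|v|^2+a'^2\sigma^2\big).$$
Choose $m\ge2$ with $2^{-m}\le\eta$. By (11),
$$\mathbb E\,\mathrm{Gap}_{\varphi_\Gamma}(g_N,y)\le C\Gamma\big(\eta|g^\circ-v|^2+\eta^2|v|^2+a'^2\sigma^2\big). \tag{18}$$

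**Two passes.** The first pass has $g^\circ=0$. By (18) and (5), the reference gradient of the second pass satisfies
$$\mathbb E|g^\circ-v|^2\le C\big(\eta|v|^2+a'^2\sigma^2\big).$$
Let $g$ be the gradient at the final output, and let $E=\mathbb E\,\mathrm{Gap}_{\varphi_\Gamma}(g,y)$. A second application of (18) gives
$$E\le C_1\Gamma\big(\eta^2|v|^2+a'^2\sigma^2\big),$$
where $C_1\ge1$ does not depend on $\eta$ or $m$. By (5), $|v|^2\le2\,\mathbb E|g|^2+4E/\Gamma$.

Now fix $\eta\le\min\{1/(4C_1),1/64\}$, small enough for the preceding steps, and fix $m$ accordingly. Absorbing the term in $E$,
$$E\le\Gamma\big(\eta\,\mathbb E|g|^2+2C_1a'^2\sigma^2\big).$$
This is the required guarantee.

**Cost.** Each pass makes $N\le C\sqrt k$ recursive calls and at most $N+1$ queries. Finally, $1/\nu=\gamma H^2/\theta^2\le C\gamma k^{14}=Ck^{13}\Gamma$. ∎

### B.5 Proof of Theorems 1 and 2

**Accuracy.** By Proposition 1, Solve$_1$ is a $(\gamma_1,a)$-solver with
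$$a\le C^J\log(\gamma_1/\gamma_{J+1}). \tag{19}$$
The function $G=\mathcal L_{\gamma_1}$ is $1/\gamma_1$-smooth and is minimized at $w^*$. Since $\mu\gamma_1\le1$, it is $\mu/2$-strongly convex.

At a request $y$ of the main loop, let $g$ be the gradient at the solver's output, and let $D=\mathrm{Gap}_G(g,y)$. By (5), $|g|^2\le2|\nabla G(y)|^2+4D/\gamma_1$. Definition 1 then gives
$$\mathbb ED\le\gamma_1\big(4\eta\|\nabla G(y)\|^2+2a^2\sigma^2\big).$$
So Lemma 3 applies with $\beta=\sqrt2\,a\sigma$. After $r=\lceil\log(1/\varepsilon)\rceil$ runs,
$$\mathbb E|w-w^*|^2\le2\cdot4^{-r}|w_0-w^*|^2+C\big(1+a^2\sqrt{\mu\gamma_1}\big)\frac{\sigma^2}{\mu^2}. \tag{20}$$
Here $2\cdot4^{-r}\le\varepsilon$.

**Cost of one run.** The main loop makes at most $C/\sqrt{\mu\gamma_1}$ full queries. Level $\ell$ makes at most $C^{\ell+1}/\sqrt{\mu\gamma_{\ell+1}}$ queries. Therefore
$$\text{rounds}\le\frac{C^{J+1}}{\sqrt{\mu\gamma_{J+1}}},\qquad\mathbb E[\text{work}]\le\frac{Cd}{\sqrt{\mu\gamma_1}}+\sum_{\ell=1}^JC^\ell\sqrt{\frac{k_\ell}{\mu\gamma_\ell}}\sum_j\min\{1,k_\ell^{13}\gamma_\ell L_j\}. \tag{21}$$

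Given $\gamma_1$ and nominal ratios $K_\ell\ge2$, take $k_\ell=K_\ell$, and let $J\ge0$ be minimal with $\gamma_{J+1}\le2\eta/L$. If $J\ge1$, lower $k_J$ to the smallest value that is at least 2 and preserves this inequality. Then
$$\gamma_{J+1}\ge\min\{\gamma_1,\eta/L\}.$$

**Schedule (a).** Let $\gamma_1\le1/\bar L$ and $\log K_\ell=(30/29)^{\ell-1}$. Summing the geometric series gives
$$\gamma_1/\gamma_\ell=(K_\ell/2)^{29}\qquad\text{for }\ell\le J .$$
Hence $J\le C+C\log\log(2\rho)$. By (19), both $C^J$ and $a$ are at most some $a_*=C\log^c(2\rho)$, which does not depend on the choice of $\gamma_1$.

The $\ell$-th summand in (21) is at most
$$C^\ell K_\ell^{13.5}\,d\bar L\sqrt{\gamma_\ell/\mu}\ \le\ \frac{2^{14.5}\,C^\ell}{K_\ell}\,d\sqrt{\bar L/\mu}.$$
The series $\sum_\ell C^\ell/K_\ell$ converges to an absolute constant, because $K_\ell$ grows doubly exponentially.

Taking $\gamma_1=1/\bar L$ proves Theorem 1(a). For Theorem 2, take $\gamma_1=1/(a_*^4\bar L)$. Then $a^2\sqrt{\mu\gamma_1}\le1$ in (20), and the cost bounds grow by at most a factor $a_*^2$.

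**Schedule (b).** Let $\gamma_1\le1/\mu$ and $K_\ell=K=2^{\sqrt{\log2\kappa}}$. Then $J\le C\sqrt{\log2\kappa}$. Both $C^J$ and $a$ are at most some $a_*=2^{C\sqrt{\log2\kappa}}$, again independently of $\gamma_1$.

Since $\min\{1,x\}\le\sqrt x$, the $\ell$-th summand in (21) is at most $C^\ell K^7\sum_j\sqrt{L_j/\mu}$. Take $\gamma_1=1/(a_*^4\mu)$. The full queries then cost at most
$$Ca_*^2d\le Ca_*^2\sum_j\sqrt{L_j/\mu},$$
and $a^2\sqrt{\mu\gamma_1}\le1$ in (20). This proves the bounds (b) in both theorems. ∎
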